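# Finiteness and Universality in the Marginal Problem for Convex Sets of Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

De Campos and Moral join a convex set of probabilities for $(X,Z)$ and another for $(Y,Z)$ by a product that makes $X$ and $Y$ conditionally independent given $Z$ at the extreme points. We ask which convex sets this product gives when the two marginals are polytopes. It is a polytope exactly when the product of distributions is affine along every edge of the polytope of matching pairs. The same criterion holds for any number of marginals with the running intersection property. In general the product is universal: a compact convex set of strictly positive distributions for $(X,Y)$, with fixed marginals for $X$ and for $Y$, is the marginal of such a product, for some finite $Z$, if and only if it is semialgebraic. Comparing the lower probability of $X=Y$ with $1/2$ is complete for the existential theory of the reals, even for binary $X$ and $Y$.

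## 1 INTRODUCTION

A convex set of probabilities represents knowledge that is too weak to single out one distribution (Walley 1991). In practice it is usually a polytope, stored as a list of extreme points. Marginalization and the independent product preserve this representation, and exact inference in credal networks relies on it (Mauá and Cozman 2020).

De Campos and Moral (1995) work with polytopes, and propose one further operation. Given $H_1$ for $(X,Z)$ and $H_2$ for $(Y,Z)$, they take all pairs of distributions that agree on $Z$, join each pair by conditional independence, and form the convex hull, $H_1\odot H_2$. Since infinitely many pairs are involved, two questions arise:

- Finiteness.- When is $H_1\odot H_2$ again a polytope?
- Expressiveness.- When it is not, what can it say about the dependence between $X$ and $Y$?

The operation has been used repeatedly. Kyburg and Pittarelli (1992) had already observed that the joined distributions need not form a convex set. The product appears among the notions of strong conditional independence of Moral and Cano (2002). For compatible marginals it is the composition operator of Vejnarová (2013). The closest work to ours is by Vejnarová and Kratochvíl (2017), who compute it by polyhedral methods under the conjecture that finitely many vertices suffice. We know of no earlier criterion for finiteness, and of no study of the second question.

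Our main tool for the first question is a matrix of Izmestiev (2010), through its relation with Wachspress coordinates (Winter 2023). For the second we simulate arithmetic by small building blocks, as in the universality theorem of Mnëv (1988). Probabilistic languages with arbitrarily many independence statements are known to encode real arithmetic (Ibeling et al. 2024). Here there is a single independence statement, and the remaining constraints are linear and concern only the two marginals.

Section 2 fixes the definitions. Section 3 gives the criterion for finiteness. It follows that the conjecture above is false, and so is Theorem 9 of De Campos and Moral. Section 4 proves universality for strictly positive distributions with fixed marginals. Section 5 determines the complexity of testing finiteness, for marginals that need not be compatible, and of bounding a lower probability.

## 2 THE PRODUCT OF MARGINAL CONVEX SETS

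The variables $X,Y,Z$ take values in finite sets $U,V,W$. We write CH for convex hull, Ext for the set of extreme points, and $\downarrow$ for marginalization. All convex sets are non-empty. A set is *semialgebraic* if it is described by a finite Boolean combination of real polynomial inequalities.

We begin with single distributions. Probabilities $p_1$ on $U\times W$ and $p_2$ on $V\times W$ *match* if they have the same marginal $m$ on $W$. Their product is

$$\Phi(p_1,p_2)(u,v,w)=\frac{p_1(u,w)\,p_2(v,w)}{m(w)}.$$

Here, and in conditional probabilities, $0/0=0$. The product has marginals $p_1$ and $p_2$. It is continuous in the pair, since its value lies between $0$ and $m(w)$.

**Definition 1** *Let $H_1$ and $H_2$ be polytopes of probabilities on $U\times W$ and $V\times W$. Let $P\subseteq H_1\times H_2$ be the polytope of matching pairs, assumed non-empty. The product of $H_1$ and $H_2$ is*

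$$H_1\odot H_2=\mathrm{CH}(\Phi(P)).$$

*The two polytopes are compatible if $H_1^{\downarrow W}=H_2^{\downarrow W}$.*

De Campos and Moral first obtain compatibility by discarding the distributions that have no match. This does not change $P$.

There is a corresponding definition for several marginals. Let $A_1,\dots,A_r$ be finite groups of finite-valued variables with the *running intersection property*: for $k\ge2$, the set $S_k=A_k\cap(A_1\cup\dots\cup A_{k-1})$ is contained in one of the earlier groups. Let $H_k$ be a polytope of probabilities for $A_k$. Now $P$ is the polytope of tuples $t=(p_1,\dots,p_r)\in H_1\times\dots\times H_r$ whose members agree on their common variables, again assumed non-empty.

Put $\Phi_1(t)=p_1$, and let $\Phi_k(t)$ be the product of $\Phi_{k-1}(t)$ and $p_k$, with $S_k$ in the role of $Z$. By induction these two distributions match, and $\Phi_k(t)$ has marginals $p_1,\dots,p_k$. We set

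$$\Phi=\Phi_r,\qquad H=\mathrm{CH}(\Phi(P)).$$

The convex hull is taken only once, at the end. For $r=2$ this is Definition 1.

Let $\pi$ be the linear map sending a joint function to its tuple of marginals. Then $\pi(\Phi(t))=t$ for all $t\in P$.

**Proposition 1** *The set $H$ is compact and semialgebraic, and $\mathrm{Ext}(H)\subseteq\Phi(P)$. The map $\Phi$ is smooth on the relative interior of each face of $P$.*

**Proof.** The map $\Phi$ is continuous and semialgebraic, so the first sentence follows from the theorems of Carathéodory and Tarski–Seidenberg. Each denominator in $\Phi$ is a non-negative linear function on $P$. On the relative interior of a face it is therefore either positive or identically zero. In the second case the corresponding coordinates of $\Phi$ vanish there. ∎

## 3 FINITENESS

The following theorem says that finiteness is decided on the edges of $P$. No positivity is assumed.

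**Theorem 1** *For polytopes $H_1,\dots,H_r$ as in Section 2, the following conditions are equivalent:*

*a) $H$ is a polytope.*

*b) $\mathrm{Ext}(H)$ is at most countable.*

*c) $H=\mathrm{CH}(\Phi(\mathrm{Ext}(P)))$.*

*d) $\Phi$ is affine on every edge of $P$.*

*For $r=2$ they are also equivalent to:*

*e) Whenever $(p_1,p_2)$ and $(p_1',p_2')$ are the ends of an edge of $P$, and $w$ has positive probability at both ends,*

$$p_1(\cdot|w)=p_1'(\cdot|w)\quad\text{or}\quad p_2(\cdot|w)=p_2'(\cdot|w).$$

We need two lemmas. The first concerns a single segment.

**Lemma 1** *Let $t,t'$ be matching pairs. For a configuration $(u,v,w)$, let $m,a,b$ be the probabilities under $t$ of $w$, of $u$ given $w$, and of $v$ given $w$. Define $m',a',b'$ in the same way from $t'$. Then $\Phi$ is affine on $[t,t']$ if and only if*

$$mm'(a-a')(b-b')=0\quad\text{for all }(u,v,w).$$

**Proof.** For $0<s<1$ put $m_s=(1-s)m+sm'$. Expanding the products gives

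$$m_s\,\big[(1-s)\Phi(t)+s\Phi(t')-\Phi((1-s)t+st')\big](u,v,w)=s(1-s)\,mm'(a-a')(b-b').$$

If $m_s=0$, all three terms in the bracket are zero. ∎

To pass from the edges to an interior point, we must write that point as a mixture of vertices, with weights that work for all $w$ at once. The right weights are the Wachspress coordinates (Warren 1996). The next lemma is known: $\mu$ is the matrix of Izmestiev (2010), and its row sums are those coordinates (Winter 2023, Theorem 3.3 and Corollary 3.6). We include a short proof.

**Lemma 2** *Let $P$ be a polytope with vertices $t_1,\dots,t_n$, whose affine hull does not contain $0$. For each $t$ in its relative interior there are numbers $\lambda_i>0$ and a symmetric matrix $\mu$ such that*

$$\sum_i\lambda_i=1,\qquad \sum_i\lambda_it_i=t,\qquad \sum_j\mu_{ij}t_j=\lambda_it\quad\text{for all }i,$$

*and $\mu_{ij}=0$ unless $i=j$ or $[t_i,t_j]$ is an edge.*

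**Proof.** The case of a point is trivial. Otherwise work in the linear span of $P$, with a Euclidean inner product, and write $i\sim j$ for adjacency. The cone $K=\{y:\langle y,t_i\rangle\ge0\text{ for all }i\}$ has facets $K_i=K\cap t_i^\perp$. The facets of $K_i$ are $K_{ij}=K_i\cap K_j$, for $j\sim i$.

The function $e^{-\langle y,t\rangle}$ decays exponentially on $K$. Let $I,I_i,I_{ij}$ be its integrals over $K,K_i,K_{ij}$, each in its own dimension. Let $\mathrm{pr}_i$ be the orthogonal projection onto $t_i^\perp$. The divergence theorem, on $K$ and on $K_i$, gives

$$I\,t=\sum_i I_i\frac{t_i}{|t_i|},\qquad I_i\,\mathrm{pr}_it=\sum_{j\sim i}I_{ij}\frac{\mathrm{pr}_it_j}{|\mathrm{pr}_it_j|}.$$

Put $\lambda_i=I_i/(I|t_i|)$. Then $t=\sum\lambda_it_i$, and $\sum\lambda_i=1$ because some linear function equals $1$ on $P$.

For $i\sim j$ put $\mu_{ij}=I_{ij}/(I\,|t_i|\,|\mathrm{pr}_it_j|)$. This is symmetric, since $|t_i|\,|\mathrm{pr}_it_j|$ is the area of the parallelogram spanned by $t_i$ and $t_j$. The second identity says that $\lambda_it-\sum_{j\sim i}\mu_{ij}t_j$ is a multiple of $t_i$. Take its coefficient as $\mu_{ii}$. ∎

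**Proof of Theorem 1.** Clearly c) implies a), and a) implies b). For $r=2$, Lemma 1 shows that d) and e) are equivalent. Let $t_1,\dots,t_n$ be the vertices of $P$, and let $H_0=\mathrm{CH}\{\Phi(t_1),\dots,\Phi(t_n)\}$.

*b) implies c).* Suppose $H_0\ne H$. The linear functions $f$ with $\max_Hf>\max_{H_0}f$ form a non-empty open set $O$.

Each $e\in\mathrm{Ext}(H)\setminus H_0$ equals $\Phi(t)$ for some $t$ in the relative interior of a face of positive dimension. Choose $d\neq0$ parallel to this face, and let $\tau_e$ be the derivative of $\Phi(t+sd)$ at $s=0$. Since $\pi(\tau_e)=d$, we have $\tau_e\ne0$.

Every $f\in O$ attains its maximum on $H$ at one of these points $e$, and then $f(\tau_e)=0$. Countably many hyperplanes cannot cover $O$, so $\mathrm{Ext}(H)$ is uncountable.

*c) implies d).* Let $t$ lie on an edge, and write $\Phi(t)=\sum\theta_i\Phi(t_i)$ as a convex combination. Applying $\pi$ gives $t=\sum\theta_it_i$. An edge is a face, so only its two ends have non-zero weights, and these are the barycentric coordinates of $t$ on the edge.

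*d) implies c).* By continuity it is enough to show that $\Phi(t)\in H_0$ for $t$ in the relative interior of $P$. Take $\lambda$ and $\mu$ from Lemma 2. We prove by induction on $k$ that

$$\Phi_k(t)=\sum_i\lambda_i\Phi_k(t_i).\tag{1}$$

For $k=1$ the map is linear. For $k>1$, fix a configuration $w$ of $S_k$, a configuration $v$ of $A_k\setminus S_k$, and a configuration $u$ of the earlier variables outside $S_k$. At the point $t$, let $m$ be the probability of $w$, and let

$$a=\Phi_{k-1}(t)(u|w),\qquad b=p_k(v|w).$$

Define $m_i,a_i,b_i$ in the same way at $t_i$. We must show that $mab=\sum\lambda_im_ia_ib_i$. If $m=0$, every $m_i$ is zero and there is nothing to prove. Assume $m>0$.

Both $\Phi_{k-1}$ and $\Phi_k$ are affine on each edge, being marginals of $\Phi$. So along an edge $(\Phi_{k-1},p_k)$ describes a segment of matching pairs on which the product is affine. By Lemma 1,

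$$m_im_j(a_i-a_j)(b_i-b_j)=0\quad\text{for }i\sim j.\tag{2}$$

The quantities $m$ and $mb$ are linear functions of $t$. Lemma 2 therefore gives

$$\sum_j\mu_{ij}m_j=\lambda_im,\qquad\sum_j\mu_{ij}m_jb_j=\lambda_imb.\tag{3}$$

Using (2), then the symmetry of $\mu$, and then (3), we obtain

$$\begin{aligned}
0&=\tfrac12\sum_{i,j}\mu_{ij}m_im_j(a_i-a_j)(b_i-b_j)\\
&=\sum_im_ia_i\sum_j\mu_{ij}m_j(b_i-b_j)\\
&=m\sum_i\lambda_im_ia_i(b_i-b).
\end{aligned}$$

The induction hypothesis says that $\sum\lambda_im_ia_i=ma$. Hence $\sum\lambda_im_ia_ib_i=mab$, which proves (1). ∎

If $H_1$ and $H_2$ give $Z$ the same precise distribution, then $P=H_1\times H_2$. Each edge changes only one component, so the product is a polytope. With imprecision about $Z$, finiteness fails for one of the most familiar models.

**Example.-** Suppose that $U,V,W$ each have at least two elements, and let $q_1,q_2$ be strictly positive matching distributions. For $0<\varepsilon<1$ consider the contaminated models

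$$H_i=\{(1-\varepsilon)q_i+\varepsilon p:\ p\text{ any probability}\}.$$

They are compatible, and $P=(1-\varepsilon)(q_1,q_2)+\varepsilon P_0$, where $P_0$ consists of all matching pairs. Fix $u$, $v$ and $w\ne w'$. The matching pairs supported on $\{u\}\times\{w,w'\}$ and $\{v\}\times\{w,w'\}$ form an edge of $P_0$. Along the corresponding edge of $P$, both conditional distributions given $w$ change. Thus $H_1\odot H_2$ always has uncountably many extreme points. This refutes the conjecture in Section 6 of Vejnarová and Kratochvíl (2017), already for three binary variables. ∎

The example also separates Theorem 1 from the vertex criterion of Tardella (2004) in global optimization, which imposes a condition on all segments *parallel* to an edge. For $\varepsilon=1$ the product is the whole simplex, so $P_0$ satisfies d). Yet we have just found a segment inside $P_0$, parallel to an edge, on which $\Phi$ is not affine.

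De Campos and Moral say that a global set has *type-3* conditional independence if it is the convex hull of all products $fg$, with $f$ in a convex set of functions on $U\times W$ and $g$ in a convex set of functions on $V\times W$. Their Theorem 9, stated without proof, asserts that such a set is the product $\odot$ of its marginals. This is not true in general.

**Example.-** Take $U=V=\{0,1\}$ and $W=\{0,1\}^2$. Let $c_i$ be the probability on $\{0,1\}$ with $c_i(i)=2/3$, and put

$$f_i(u,w)=\mathbf 1_{u=i}\,c_i(w_1),\qquad g_j(v,w)=\mathbf 1_{v=j}\,c_j(w_2).$$

The polytope $G=\mathrm{CH}\{f_ig_j: i,j=0,1\}$ has type-3 conditional independence. Let $H_1,H_2$ be its marginals. The four distributions $c_i(w_1)c_j(w_2)$ are linearly independent, so the two members of a matching pair use the same four weights, and $P$ is a tetrahedron. Along the edge from $(i,j)=(0,0)$ to $(1,1)$, both conditional distributions change. Hence $H_1\odot H_2$ is not a polytope, and it differs from $G$. ∎

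## 4 UNIVERSALITY

Any single distribution for $(X,Y)$ is the marginal of a product: take $Z=(X,Y)$. The same choice gives any polytope of distributions. We now ask which other sets can be obtained.

**Definition 2** *A convex set $C$ of probabilities on $U\times V$ is realizable if there are a finite set $W$ and compatible polytopes $H_1,H_2$ such that $C=(H_1\odot H_2)^{\downarrow U\times V}$.*

Some restriction on the marginals of $C$ is unavoidable, since $C^{\downarrow U}=H_1^{\downarrow U}$ and $C^{\downarrow V}=H_2^{\downarrow V}$ are polytopes. We take both to be precise, so that only the dependence between the variables is unknown.

**Theorem 2** *Let $C$ be a compact convex set of strictly positive probabilities on $U\times V$, all with the same marginals $\alpha$ on $U$ and $\beta$ on $V$. Then $C$ is realizable if and only if it is semialgebraic.*

Necessity follows from Proposition 1. The difficulty in the converse is that we cannot impose non-linear equations on the matching pairs. Every pair, including those that violate the intended equations, must give a point of $C$. We shall make the effect of a violation of second order, and then cancel it by a displacement towards the interior of $C$.

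The construction is local. The first lemma lets us assemble the pieces.

**Lemma 3** *The convex hull of finitely many realizable sets on $U\times V$ is realizable.*

**Proof.** Take realizations $H_1^j,H_2^j$ with disjoint sets $W_j$. Let $W=\bigcup W_j$, extend all distributions by zero, and put $H_i=\mathrm{CH}(\bigcup_jH_i^j)$. These polytopes are compatible. The weight of the $j$-th component of a mixture is the probability of $W_j$. So the matching pairs are exactly the mixtures $\sum\theta_jt^j$ of matching pairs $t^j$ of the given realizations. Since the $W_j$ are disjoint, $\Phi(\sum\theta_jt^j)=\sum\theta_j\Phi(t^j)$. ∎

**Definition 3** *A function defined near $t_0\in\mathbb R^N$ is fractional at $t_0$ if it is a finite sum of terms $\ell\ell'/m$, where $\ell,\ell',m$ are affine and $m(t_0)>0$. A map is fractional if its coordinates are.*

Fractional functions form a vector space containing the affine functions, and they are preserved by affine substitutions. Let $L$ be the affine space of real functions on $U\times V$ with marginals $\alpha$ and $\beta$.

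**Lemma 4** *Let $F$ be fractional at $t_0$, with values in $L$, and let $F(t_0)$ be strictly positive. Then $\mathrm{CH}(F(T))$ is realizable for every sufficiently small closed cube $T$ centred at $t_0$.*

**Proof.** The direction space of $L$ has a basis of functions $d(u)e(v)$ with $\sum_ud(u)=\sum_ve(v)=0$. Subtracting multiples of $m$ from $\ell$ and $\ell'$ changes $\ell\ell'/m$ by an affine function. We can therefore write

$$F(t)=B(t)+\sum_k\frac{\ell_k(t)\ell_k'(t)}{m_k(t)}\,d_ke_k,$$

where $B$ is affine with values in $L$, each $d_k$ and $e_k$ has sum zero, and $\ell_k(t_0)=\ell_k'(t_0)=0$. In particular $B(t_0)=F(t_0)$.

Append terms with $\ell_k=\ell'_k=0$ and denominators $1+(t-t_0)_j$, so that the numbers $m_k(t)$ determine $t$. After multiplying all $m_k$ and $\ell_k$ by one small positive constant, we may assume that

$$B'(t)=B(t)-\sum_km_k(t)\,\alpha\beta$$

is strictly positive at $t_0$.

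Let $W$ consist of the elements of $U\times V$ and two further elements $k^+,k^-$ for each $k$. Define

$$p_1^t(u,k^\pm)=\tfrac12\big(m_k(t)\alpha(u)\pm\ell_k(t)d_k(u)\big),\qquad p_1^t(u,(u',v'))=\mathbf 1_{u=u'}B'(t)(u',v'),$$

$$p_2^t(v,k^\pm)=\tfrac12\big(m_k(t)\beta(v)\pm\ell'_k(t)e_k(v)\big),\qquad p_2^t(v,(u',v'))=\mathbf 1_{v=v'}B'(t)(u',v').$$

These functions are affine in $t$, have total mass one, and are non-negative on a small cube $T$. Both give mass $m_k(t)/2$ to $k^\pm$ and mass $B'(t)(u',v')$ to $(u',v')$. Hence $H_i=\{p_i^t:t\in T\}$ are compatible polytopes, and $p_1^t$ matches $p_2^{t'}$ only when $t=t'$.

In the marginal of $\Phi(p_1^t,p_2^t)$ on $U\times V$, the elements $k^+$ and $k^-$ together contribute

$$m_k\alpha\beta+\frac{\ell_k\ell_k'}{m_k}d_ke_k.$$

The elements of $U\times V$ contribute $B'(t)$. The total is $F(t)$. ∎

The next lemma provides the displacement towards the interior. All norms below are Euclidean.

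**Lemma 5** *Let $C\subseteq\mathbb R^d$ be compact and convex, and contain the closed ball of radius $\rho>0$ about $0$. Let $G$ and $E$ be continuous near $s_0$, with $E(s_0)=0$ and $\mathrm{dist}(G(s),C)\le E(s)$. Then, for all $s$ near $s_0$,*

$$G(s)-\frac2\rho E(s)\,G(s_0)\in C.$$

**Proof.** This is clear if $E(s)=0$. Otherwise let $\theta=2E(s)/\rho$, and let $c$ be the point of $C$ nearest to $G(s)$. Near $s_0$ we have $\theta\le1$ and $|c-G(s_0)|\le\rho/2$. Now

$$G(s)-\theta G(s_0)=(1-\theta)c+\theta\Big[c-G(s_0)+\frac{G(s)-c}{\theta}\Big],$$

and the vector in brackets has norm at most $\rho$. ∎

Multiplication is simulated by the following form of the identity in Lemma 1, valid for $y>0$:

$$\gamma(x,y,z):=\frac{z^2}{y}+x^2-\frac{(z+x)^2}{y+1}=\frac{(z-xy)^2}{y(y+1)}.\tag{4}$$

Thus $\gamma$ is fractional and non-negative, and it vanishes exactly when $z=xy$.

**Lemma 6** *Let $R$ be a polynomial map and $s_0$ a point of its domain. There are a continuous vector-valued map $\eta$ near $s_0$, and maps $G(s,y)$ and $E(s,y)$ fractional at $(s_0,\eta(s_0))$, such that near this point*

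$$|G(s,y)-R(s)|\le E(s,y),\qquad E(s,\eta(s))=0.$$

**Proof.** The property passes to linear combinations and to tuples: use separate auxiliary variables, and add the functions $E$, weighted by the absolute values of the coefficients. Powers of linear forms in $s-s_0$ span all polynomials. Therefore so do powers of affine functions $x(s)$ with $x(s_0)=1$. It is enough to treat $R(x)=x^n$ near $x=1$, with $n\ge1$.

Introduce variables $y_k$ for $0<|k|\le n$, and put $y_0=1$ and $\eta_k(x)=x^k$. Define

$$r_k=y_k-xy_{k-1}\quad(-n<k\le n),\qquad E_0=\sum_{-n<k\le n}\gamma(x,y_{k-1},y_k).$$

The function $E_0$ is fractional and vanishes when $y=\eta(x)$. By (4), $E_0\ge|r|^2/3$ near the point where all variables equal $1$.

Solving the recursion from $y_0$ in both directions gives $y_k-x^k=O(|r|)$ for all $k$. It also gives $y_n-x^n=\sum_{k=1}^nx^{n-k}r_k$. The function

$$G=y_n-\sum_{k=1}^n\frac{y_k-xy_{k-1}}{y_{k-n}}$$

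is fractional, and

$$G-x^n=\sum_{k=1}^n\Big(x^{n-k}-\frac1{y_{k-n}}\Big)r_k=O(|r|^2).$$

Take for $E$ a sufficiently large multiple of $E_0$. ∎

The last lemma is a standard consequence of resolution of singularities.

**Lemma 7** *Every compact semialgebraic set is a finite union of sets $g(M)$, where $g$ is linear and $M$ is a compact nonsingular real algebraic set. In particular, near each of its points, $M$ is the zero set of a polynomial map with surjective Jacobian.*

**Proof.** A closed semialgebraic set is a finite union of sets $\{x:f_1(x)\ge0,\dots,f_k(x)\ge0\}$, with polynomial $f_i$ (Bochnak et al. 1998, Theorem 2.7.2). In our case each of these is the projection of the compact algebraic set $\{(x,z):z_i^2=f_i(x)\text{ for all }i\}$.

By Hironaka (1964), every real algebraic set $A$ receives a proper regular map from a nonsingular real algebraic set $M$, whose image contains all of $A$ outside an algebraic subset of smaller dimension. If $A$ is compact, so is $M$. By induction on the dimension, finitely many such images cover $A$. Replacing each $M$ by the graph of its map makes that map a linear projection. ∎

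**Proof of Theorem 2.** Let $C$ be semialgebraic. If it is a point, apply Lemma 4 to a constant map. Otherwise identify its affine hull, which lies in $L$, with $\mathbb R^d$ in such a way that $0$ is interior to $C$. Write $C$ as in Lemma 7, and fix one of the sets $g(M)$ and a point $x_0\in M$. We shall find a realizable subset of $C$ containing $g(x)$ for all $x\in M$ near $x_0$.

*Step 1: a polynomial map into $C$.* Near $x_0$ write $M=\{q=0\}$, where $q$ is polynomial with surjective Jacobian $J(x)$. By the implicit function theorem, $\mathrm{dist}(x,M)=O(|q(x)|)$ near $x_0$.

Let $J^+=J^{\mathsf T}(JJ^{\mathsf T})^{-1}$. Introduce a matrix of variables $\Lambda$ of the same size as $J^+$, and put $s=(x,\Lambda)$ and $s_0=(x_0,J^+(x_0))$. Near $s_0$, Taylor's formula gives the usual estimate for a Newton step:

$$q\big(x-\Lambda q(x)\big)=\big(I-J(x)\Lambda\big)q(x)+O(|q(x)|^2).$$

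So, for a large constant $K$, the polynomial maps

$$G_1(s)=g\big(x-\Lambda q(x)\big),\qquad E_1(s)=K\big(|q(x)|^2+|I-J(x)\Lambda|^2\big)$$

satisfy $E_1(s_0)=0$ and $\mathrm{dist}(G_1(s),C)\le E_1(s)$ near $s_0$. Lemma 5 gives a polynomial map $R$ sending a neighbourhood of $s_0$ into $C$. It agrees with $G_1$ where $E_1=0$, so

$$R(x,J^+(x))=g(x)\quad\text{for }x\in M\text{ near }x_0.\tag{5}$$

*Step 2: a fractional map into $C$.* Apply Lemma 6 to $R$, obtaining $\eta,G_2,E_2$, and put $t_0=(s_0,\eta(s_0))$. Since $R$ takes its values in $C$ near $s_0$, we have $\mathrm{dist}(G_2,C)\le E_2$ near $t_0$. A second application of Lemma 5 gives a fractional map $F$ sending a neighbourhood of $t_0$ into $C$, with

$$F(s,\eta(s))=R(s)\quad\text{for }s\text{ near }s_0.\tag{6}$$

*Step 3: realization.* The point $F(t_0)$ belongs to $C$, so it is strictly positive. By Lemma 4, for a small cube $T$ centred at $t_0$, the set $\mathrm{CH}(F(T))\subseteq C$ is realizable. By (5), (6) and the continuity of $J^+$ and $\eta$, it contains $g(x)$ for all $x\in M$ near $x_0$.

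There are finitely many sets $M$, and each is compact. Hence finitely many realizable subsets of $C$ cover $C$, and Lemma 3 completes the proof. ∎

A *semidefinite representation* of a convex set expresses it as an affine image of the solution set of a linear matrix inequality. It would be a natural substitute for a list of extreme points, but it is not always available either.

**Corollary 1**

*a) Let $D$ be a compact convex semialgebraic set of strictly positive probabilities on $\mathbb Z_n$. There are compatible polytopes, under which $X$ and $Y$ are uniform on $\mathbb Z_n$, whose product has $D$ as its set of distributions for $X+Y$.*

*b) Every compact convex semialgebraic subset of $\mathbb R^d$ is an affine image of a product of compatible polytopes with binary $X$ and $Y$.*

*c) Some such products have no semidefinite representation.*

**Proof.** For a), apply Theorem 2 to the distributions $(u,v)\mapsto p(u+v)/n$, with $p\in D$.

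For b), place an affine copy of the set in the interior of the simplex on $\mathbb Z_{d+1}$, and apply a). To make the variables binary, replace $W$ by $W\times U\times V$ and put $N=|U||V|$. Transform each $p_1$ into

$$p_1'(1,(w,u,v))=\frac{p_1(u,w)}N,\qquad p_1'(0,(w,u,v))=\frac{p_1^{\downarrow W}(w)-p_1(u,w)}N.$$

Transform $p_2$ in the same way, using $p_2(v,w)$. The new distributions match exactly when the old ones do, and

$$\Phi(p_1',p_2')(1,1,(w,u,v))=\Phi(p_1,p_2)(u,v,w)/N.$$

So the old product is a linear image of the new one.

For c), Scheiderer (2018) proved that there are compact convex semialgebraic sets with no semidefinite representation. Such representations pass to affine images, so b) applies. ∎

## 5 COMPLEXITY

The product of two single distributions is calculated directly from its formula. For convex sets, we assume that $H_1$ and $H_2$ are given by finite lists of rational generating points. The set $W$ is part of the input. Both results of this section use the following encoding.

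**Lemma 8** *Let $T_1,T_2\subseteq\mathbb R^N$ be intersecting polytopes given by rational generating points. Let $\ell_k,\ell_k',m_k$ be rational affine functions, with $m_k>0$ on $T_1\cup T_2$. In polynomial time one can construct polytopes $H_1,H_2$ of strictly positive probabilities, with $X$ and $Y$ binary and uniform, such that:*

1. *$P$ is affinely isomorphic to $T_1\cap T_2$, and $H_1,H_2$ are compatible if $T_1=T_2$.*
2. *Under this identification, $\Phi(t)$ gives the event $X=Y$ probability $\frac12+\kappa\sum_k\ell_k(t)\ell_k'(t)/m_k(t)$, for a constant $\kappa>0$.*
3. *$\Phi$ is affine on a segment if and only if, for each $k$, at least one of $\ell_k/m_k$ and $\ell_k'/m_k$ has equal values at its two ends.*

**Proof.** Append terms with $\ell_k=\ell_k'=0$. Their denominators are $K+t_j$, for each coordinate $j$, and finally $D$ minus the sum of all the other denominators. Choose $K$ and then $D$ so that these are positive at all the generating points. The denominators now determine $t$ and have sum $D$.

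Choose a rational $\varepsilon>0$ such that $\varepsilon|\ell_k|<m_k$ and $\varepsilon|\ell'_k|<m_k$ at all the generating points. For $u,v\in\{-1,1\}$ put

$$p_1^t(u,k^\pm)=\frac{m_k(t)\pm\varepsilon u\ell_k(t)}{4D},\qquad p_2^t(v,k^\pm)=\frac{m_k(t)\pm\varepsilon v\ell'_k(t)}{4D},$$

and let $H_i=\{p_i^t:t\in T_i\}$. Both distributions give $k^\pm$ the probability $m_k(t)/2D$, which proves 1. Given $k^\pm$, the means of $X$ and $Y$ are $\pm\varepsilon\ell_k/m_k$ and $\pm\varepsilon\ell_k'/m_k$. So both variables are uniform, and 2 holds with $\kappa=\varepsilon^2/2D$. Property 3 follows from Lemma 1. ∎

**Theorem 3** *For polytopes $H_1,H_2$ that have a matching pair, but need not be compatible, deciding whether $H_1\odot H_2$ is a polytope is coNP-complete. This holds even for binary $X$ and $Y$.*

**Proof.** By Theorem 1, a negative answer is certified by the ends of an edge violating e). They have polynomial size, being images of vertices of the polytope of matching mixture weights. Linear programming checks that they belong to $P$. It also checks that their segment lies in an edge: if $z$ is its midpoint, every $d$ with $z\pm d\in P$ must be parallel to it.

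For hardness we use the NP-complete problem SUBSET SUM. Given positive integers $c_1,\dots,c_n$ and an integer $0\le b\le\sum c_i$, it asks whether $c\cdot x=b$ for some $x\in\{0,1\}^n$. Put $h(x,y)=c\cdot x+y$ and

$$Q=\{(x,y)\in[0,1]^{n+1}:\ b+\tfrac13\le h(x,y)\le b+\tfrac23\}.$$

This polytope is non-empty. An edge of $Q$ on which $h$ is not constant is part of an edge of the cube. If $y$ is not constant on it either, then $x\in\{0,1\}^n$, and $c\cdot x=b$ by integrality. Conversely, a solution $x$ gives the edge $\{x\}\times[\frac13,\frac23]$. So there is a solution exactly when $h$ and $y$ both vary on some edge.

Let $\sigma(x,y)$ be the vector of slacks of the $2n+4$ inequalities defining $Q$. It is an injective affine map whose coordinates have sum $n+4/3$. The simplices

$$T_1=\Big\{t\ge0:\sum_jt_j=n+\tfrac43\Big\},\qquad T_2=\sigma\Big(\Big\{(x,y)\ge0:\sum_ix_i+y\le n+1\Big\}\Big)$$

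intersect in $\sigma(Q)$. Apply Lemma 8 with one term, in which $m=1$ and $\ell,\ell'$ are the slack coordinates $h-b-\frac13$ and $y$. By Theorem 1, the product is a polytope exactly when there is no solution. ∎

The *lower probability* of an event is its minimum probability over the convex set. When the product is a polytope, Theorem 1 shows that a vertex of $P$ certifies any valid upper bound on this minimum. The general case is governed by $\exists\mathbb R$, the class of problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients.

**Theorem 4** *Deciding whether the lower probability of $X=Y$ under $H_1\odot H_2$ is at most $1/2$ is $\exists\mathbb R$-complete. This holds even for compatible polytopes of strictly positive probabilities under which $X$ and $Y$ are binary and uniform.*

**Proof.** The minimum is attained on $\Phi(P)$. A matching pair is described by its mixture weights. Each coordinate $z$ of its product is determined by $z\,m(w)=p_1(u,w)p_2(v,w)$ and $0\le z\le m(w)$. This proves membership in $\exists\mathbb R$.

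Abrahamsen et al. (2018) proved that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms

$$x_i=1,\qquad x_i+x_j=x_k,\qquad x_ix_j=1$$

has a solution in $[\frac12,2]^n$. Given such a system, add variables $x_i'$ and equations $x_i+x_i'=5/2$. Let $T$ be the simplex on which all $2n$ variables are at least $1/2$ and have sum $5n/2$. The original system has a solution in $[\frac12,2]^n$ exactly when the new one has a solution in $T$.

Let $f$ be the sum of the squared residuals of the linear equations, plus $\gamma(x_i,x_j,1)$ for each equation $x_ix_j=1$. By (4), $f$ is non-negative on $T$ and vanishes exactly at the solutions. It is a sum of terms $\ell\ell'/m$ with $m>0$ on $T$. Lemma 8, with $T_1=T_2=T$, gives a product under which $X=Y$ has lower probability $\frac12+\kappa\min_Tf$. ∎

## 6 CONCLUSIONS

The product of De Campos and Moral does not preserve the class of convex sets for which it was proposed. It gives a polytope exactly when no edge of the polytope of matching pairs changes both conditional distributions at the same value of $Z$. In that case the vertices of this polytope suffice for all calculations. Otherwise there are uncountably many extreme points. For fixed marginals of $X$ and $Y$, every compact convex semialgebraic set of strictly positive joint distributions can then appear.

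Three problems remain open. We have not characterized the realizable sets that contain distributions with zeros, or that have imprecise marginals. We have no useful bound on the number of values of $Z$ needed in Theorem 2. Finally, we do not know whether Theorem 3 remains true when the input consists of the extreme points of two polytopes that are already compatible.

### References

M. Abrahamsen, A. Adamaszek and T. Miltzow (2018). The art gallery problem is $\exists\mathbb R$-complete. *Proceedings of STOC 2018*, 65–73.

J. Bochnak, M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

L. M. De Campos and S. Moral (1995). Independence concepts for convex sets of probabilities. *Proceedings of UAI 1995*. arXiv:1302.4940.

H. Hironaka (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero, I and II. *Annals of Mathematics* 79, 109–326.

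D. Ibeling, T. Icard, K. Mierzewski and M. Mossé (2024). Probing the quantitative–qualitative divide in probabilistic reasoning. *Annals of Pure and Applied Logic* 175.

I. Izmestiev (2010). The Colin de Verdière number and graphs of polytopes. *Israel Journal of Mathematics* 178, 427–444.

H. E. Kyburg and M. Pittarelli (1992). Some problems for convex Bayesians. *Proceedings of UAI 1992*. arXiv:1303.5411.

D. D. Mauá and F. G. Cozman (2020). Thirty years of credal networks: specification, algorithms and complexity. *International Journal of Approximate Reasoning* 126, 133–157.

N. E. Mnëv (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics* 1346, 527–543.

S. Moral and A. Cano (2002). Strong conditional independence for credal sets. *Annals of Mathematics and Artificial Intelligence* 35, 295–321.

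C. Scheiderer (2018). Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry* 2, 26–44.

F. Tardella (2004). On the existence of polyhedral convex envelopes. In *Frontiers in Global Optimization*, 563–573. Kluwer.

J. Vejnarová (2013). Operator of composition for credal sets. *Proceedings of ISIPTA 2013*, 355–364.

J. Vejnarová and V. Kratochvíl (2017). Composition of credal sets via polyhedral geometry. arXiv:1705.03352.

P. Walley (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.

J. Warren (1996). Barycentric coordinates for convex polytopes. *Advances in Computational Mathematics* 6, 97–108.

M. Winter (2023). Rigidity, tensegrity and reconstruction of polytopes under metric constraints. arXiv:2302.14194.
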